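# A Direct Proof of the Optimality of Zero Saving in a Linear Economic Growth Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huong, Yao and Yen [Taiwanese J. Math. 24 (2020), Theorem 4.12] solved a finite horizon optimal economic growth problem with linear production, linear utility and positive initial capital. They showed that, if the total factor productivity $A$ is smaller than the sum of the labor growth rate $\sigma$ and the real interest rate $\lambda$, then zero saving gives the only $W^{1,1}$ local solution, and this solution is global. We derive their theorem from one integration by parts and a rescaling of the control, using neither a maximum principle nor an existence theorem for optimal controls. The proof also covers the known borderline case $A=\sigma+\lambda$.

## 1. Introduction

The problem of dividing the output of an economy between consumption and saving over time goes back to Ramsey [6]. For finite horizon versions of this problem, Huong [1] obtained the existence of solutions from Filippov's theorem.

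When the per capita production function and the utility function are linear, Huong, Yao and Yen [4, Theorem 4.12] determined all the local solutions under the condition $A<\sigma+\lambda$. There is exactly one, it is global, and its saving rate is zero. Their proof combines the existence theorem of [1] with the maximum principle for state constrained problems in [8, Theorem 9.3.1]. It goes through nine lemmas on the state, the multipliers and the zeros of a switching function, and ends with a perturbation argument. Later, Huong [2] studied high values of $A$ and asked about the case $A=\sigma+\lambda$. Huong, Kaya and Yen [3] showed that zero saving is the unique optimal policy in that case too.

This paper gives one short proof for the whole range $0<A\le\sigma+\lambda$. An integration by parts shows that the cost increases with the capital path, and the capital path increases with the saving rate. So any nonzero saving policy $s$ is strictly improved by passing to $\theta s$ with $0\le\theta<1$. Taking $\theta=0$ shows that zero saving is globally optimal. Letting $\theta\to1$ shows that no other policy is even locally optimal.

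Removing a linearly entering control from the objective by integration by parts is a classical device. It underlies the most rapid approach paths of Spence and Starrett [7] and, in the form of Green's theorem, the method of Miele [5]. The exponential formula for the capital path is standard and also appears in [4, Lemma 4.1]. Moreover, the last step of the proof in [4] improves one particular bang-bang control by shortening its saving period. What we add is the observation that the integration by parts gives such an improvement for every nonzero measurable control, so that there is no need to search for candidates first. None of the cited results is used in the proof.

Section 2 states the problem and the notions of solution. Section 3 contains the proof and some remarks.

## 2. The economic growth model

Let $A>0$, $\sigma>0$, $\lambda\ge0$, $k_0>0$ and $T>t_0\ge0$ be given. We write $\|\cdot\|$ for the Euclidean norm and $W^{1,1}([t_0,T];\mathbb R^n)$ for the space of absolutely continuous functions, with
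$$
\|x\|_{W^{1,1}}=\|x(t_0)\|+\int_{t_0}^T\|\dot x(t)\|\,dt. \tag{2.1}
$$
A *control* is a measurable function $s\colon[t_0,T]\to\mathbb R$ with $s(t)\in[0,1]$ almost everywhere. Controls that agree almost everywhere are identified.

In the model, $k(t)$ is the capital-to-labor ratio and $s(t)$ is the fraction of the output that is saved. Assumptions (A1) and (B1) of [4] say that production and utility are linear. Under these assumptions, the problem $(GP_1)$ of [4] is
$$
\text{Maximize}\quad I(k,s)=\int_{t_0}^T[1-s(t)]k(t)e^{-\lambda t}\,dt \tag{2.2}
$$
over controls $s$ and nonnegative functions $k\in W^{1,1}([t_0,T];\mathbb R)$ such that $k(t_0)=k_0$ and $\dot k=(As-\sigma)k$ almost everywhere.

Its Mayer form, denoted by $(GP_{1a})$, is
$$
\text{Minimize}\quad x_2(T) \tag{2.3}
$$
over controls $s$ and functions $x=(x_1,x_2)\in W^{1,1}([t_0,T];\mathbb R^2)$ such that
$$
\begin{cases}
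\dot x_1(t)=[As(t)-\sigma]x_1(t) & \text{a.e. } t\in[t_0,T],\\
\dot x_2(t)=[s(t)-1]x_1(t)e^{-\lambda t} & \text{a.e. } t\in[t_0,T],\\
x(t_0)=(k_0,0),\\
x_1(t)\ge0 & \forall\, t\in[t_0,T].
\end{cases} \tag{2.4}
$$
Such a pair $(x,s)$ is a *feasible process*. The two problems correspond to each other through $k=x_1$ and $I(k,s)=-x_2(T)$.

A feasible process $(\bar x,\bar s)$ is a *global minimizer* if $\bar x_2(T)\le x_2(T)$ for all feasible processes $(x,s)$. It is a *$W^{1,1}$ local minimizer* if, for some $\delta>0$, this inequality holds for all feasible processes with $\|x-\bar x\|_{W^{1,1}}\le\delta$.

## 3. Finding the optimal process

We first express the capital through the control, and the cost through the capital.

**Lemma 3.1.** *Every control $s$ belongs to exactly one feasible process $(x,s)$, and this process satisfies*
$$
x_1(t)=k_0\exp\Big(\int_{t_0}^t[As(\tau)-\sigma]\,d\tau\Big),\quad\forall\, t\in[t_0,T], \tag{3.1}
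$$
$$
Ax_2(T)=e^{-\lambda T}x_1(T)-e^{-\lambda t_0}k_0+(\sigma+\lambda-A)\int_{t_0}^Te^{-\lambda t}x_1(t)\,dt. \tag{3.2}
$$

*Proof.* The first equation in (2.4) says that the absolutely continuous function $x_1(t)\exp\big(-\int_{t_0}^t[As(\tau)-\sigma]\,d\tau\big)$ has zero derivative almost everywhere. Together with $x_1(t_0)=k_0$, it is therefore equivalent to (3.1). The function in (3.1) is positive, so the state constraint holds, and $x_2$ is determined by integrating the second equation. Finally, (2.4) and the product rule give
$$
A\dot x_2=\frac{d}{dt}\big(e^{-\lambda t}x_1\big)+(\sigma+\lambda-A)e^{-\lambda t}x_1\quad\text{a.e.},
$$
both sides being equal to $A(s-1)e^{-\lambda t}x_1$. Integration over $[t_0,T]$ yields (3.2). $\square$

The case $A<\sigma+\lambda$ of the following statement is [4, Theorem 4.12].

**Theorem 3.2.** *In the setting of Section 2, suppose that $A\le\sigma+\lambda$. Then $(GP_{1a})$ has exactly one $W^{1,1}$ local minimizer $(\bar x,\bar s)$. It is a global minimizer, and it is given by*
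$$
\bar s(t)=0\quad\text{a.e. } t\in[t_0,T],\qquad \bar x_1(t)=k_0e^{-\sigma(t-t_0)}\quad\forall\, t\in[t_0,T].
$$
*Consequently, $(\bar k,\bar s)$ with $\bar k=\bar x_1$ is the unique solution of $(GP_1)$.*

*Proof.* Let $(\bar x,\bar s)$ be the feasible process with zero control. By (3.1), $\bar x_1$ has the stated form. Let $(x,s)$ be any other feasible process, so that $\int_{t_0}^Ts(t)\,dt>0$. For $\theta\in[0,1)$, let $x^\theta$ be the trajectory of the control $\theta s$.

By (3.1), we have $x_1^\theta\le x_1$ on $[t_0,T]$ and $x_1^\theta(T)<x_1(T)$. Since $0<A\le\sigma+\lambda$, formula (3.2) gives
$$
x_2^\theta(T)<x_2(T),\quad\forall\,\theta\in[0,1). \tag{3.3}
$$

For $\theta=0$, this reads $\bar x_2(T)<x_2(T)$. Hence $(\bar x,\bar s)$ is the unique global minimizer, and in particular a local one. Equivalently, $(\bar k,\bar s)$ is the unique solution of $(GP_1)$.

Now let $\theta\to1$. Then $x_1^\theta\to x_1$ uniformly by (3.1), and so
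$$
\dot x^\theta=x_1^\theta\,\big(A\theta s-\sigma,\ (\theta s-1)e^{-\lambda t}\big)\longrightarrow\dot x
$$
in $L^\infty$, because $0\le s\le1$ almost everywhere. As $x^\theta(t_0)=x(t_0)$, we get $\|x^\theta-x\|_{W^{1,1}}\to0$. By (3.3), the process $(x,s)$ is not a $W^{1,1}$ local minimizer. $\square$

*Remark 3.3.* The comparison leading to (3.3) applies to any two distinct controls with $s'\le s$ almost everywhere, and gives $I(k',s')>I(k,s)$ for their capital paths $k'$ and $k$. Thus, in this model with $A\le\sigma+\lambda$, every reduction of saving on a set of times of positive measure strictly raises the total discounted consumption, whatever policy one starts from.

*Remark 3.4.* It is noted in [4, Remark 4.2] that the maximum principle without state constraints would suffice for this problem. That route still requires an adjoint arc, the sign of a switching function, and a separate existence or sufficiency argument. A verification argument, on the other hand, establishes global optimality but does not by itself exclude other local minimizers. Here existence, global optimality and the exclusion of other local minimizers all come from the single inequality (3.3).

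*Remark 3.5.* The assumption $k_0>0$, which is also used in [4], is needed for the uniqueness of the control. If $k_0=0$, then every control produces the zero trajectory and is optimal.
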